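# Observable Output Functions of Low Degree for Boolean Networks: Sharp Worst-Case Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many output functions are needed, in the worst case, to make an $n$-node Boolean network (BN) observable when each output must have algebraic degree at most $d$ over $\mathbb F_2$. First, we consider reversible BNs that $\kappa$ unrestricted outputs make observable. For fixed $d\ge2$ and $\kappa=o(n)$, the worst-case number is
$$\Big(\frac32+o(1)\Big)\frac{(d-1)!\,n}{\big(\log_2(n/\kappa)\big)^{d-1}}.$$
The constant $3/2$ lies strictly between the constant $1$ given by counting and the constant $2$ given by a Takens-type genericity argument. We then consider all BNs that one unrestricted output makes observable. For these, the worst-case number is $n-\log_2\sum_{i\le d}\binom ni+O(\log^2n)$, uniformly in $d$. Consequently, replacing one unrestricted output by boundedly many outputs of lower degree requires, in the worst case, degree $(\frac12+o(1))\log_2n$ for reversible BNs and $(\frac12+o(1))n$ in general, and these degrees suffice.

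## 1 Introduction

Boolean networks (BNs) go back to Kauffman (1969), who used them to model gene regulation. The semi-tensor product turns their dynamics into a matrix equation and underlies much of their control theory (Cheng, Qi & Li, 2011). In this framework, Cheng, Zhang and Bi (2023) associated with a set of outputs the smallest $M$-invariant dual subspace containing them, where $M$ is the transition matrix.

Bi, Zhang, Zhang and Zhang (2023) described this subspace by an equitable partition of the state-transition graph (STG). They showed that the BN is observable iff the partition is trivial, and their Theorem 8 gives a construction of observable output functions. The construction labels the $2^n$ states one by one. It may use very few outputs, but each output is an arbitrary truth table. We ask how far it can be improved by requiring simple outputs. Simplicity is measured by the algebraic degree, that is, the largest number of nodes in a term when the output is written as an XOR of ANDs.

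Work on minimal observability treats the opposite extreme, where every output is a single node (Weiss & Margaliot, 2019; Liu, Zhong, Ho & Gui, 2022; Sun, Ching & Akutsu, 2024). For unrestricted symbolic outputs, the role of periodic points is familiar from the embedding theorem of Krieger (1982). For smooth systems, Aeyels (1981), Takens (1981) and Sauer, Yorke and Casdagli (1991) obtain observability from generic outputs. They treat all pairs of states separately, which costs a factor $2$ over the dimension. Our upper bounds start from a finite version of this idea. To our knowledge, the trade-off between the number and the degree of the outputs of a BN has not been determined before.

We obtain three results. First, for reversible BNs that $\kappa=o(n)$ unrestricted outputs make observable, we determine the worst-case number of outputs of degree at most $d$ within an absolute constant factor, for every $d$ (Theorem 1). Second, for fixed $d\ge2$, we determine it asymptotically (Theorem 2). This requires improving both the counting bound and the genericity bound. Third, for arbitrary BNs that one unrestricted output makes observable, we determine it within an additive $O(\log^2n)$ (Theorem 3). The networks in the last two lower bounds are obtained by probabilistic arguments, and their update functions are unrestricted.

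Section 2 collects the facts we use about observability and polynomials. Section 3 treats reversible BNs, and Section 4 allows transient states.

## 2 Preliminaries

### 2.1 Observable output functions

Notation:

- $\log$: the logarithm to base $2$.
- $B(n,r)=\sum_{i=0}^r\binom ni$.
- $\mathcal X^*_d$: the $\mathbb F_2$-space of functions $\mathbb F_2^n\to\mathbb F_2$ of degree at most $d$. Its dimension is $B(n,d)$.
- $D_vg(x)=g(x+v)+g(x)$. If $g\in\mathcal X_d^*$ and $d\ge1$, then $D_vg\in\mathcal X^*_{d-1}$.

A BN with $q$ outputs is
$$x(t+1)=F(x(t)),\qquad y(t)=h(x(t)),$$
where $F:\mathbb F_2^n\to\mathbb F_2^n$ and $h:\mathbb F_2^n\to\mathbb F_2^q$. It is *reversible* if $F$ is a bijection. The *period* of a state on a cycle of the STG is the length of that cycle. States $x,x'$ are *indistinguishable* if $h(F^tx)=h(F^tx')$ for all $t\ge0$. The BN is *observable* if no two distinct states are indistinguishable.

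**Definition 1.** For $d\ge1$, let $\omega_d(F)$ be the least $q$ such that some $h\in(\mathcal X_d^*)^q$ makes $F$ observable. Write $\omega(F)=\omega_n(F)$ for the unrestricted minimum. For $1\le\kappa\le n$, define the following maxima over $n$-node BNs:
$$Q_{\rm rev}(n,\kappa,d)=\max\{\omega_d(F): F\text{ reversible},\ \omega(F)\le\kappa\},$$
$$Q(n,d)=\max\{\omega_d(F):\omega(F)=1\}.$$

Observing every node shows that $\omega_d(F)\le n$.

**Example 1.** Let $F(x_1,x_2,x_3)=(x_1+1,\,x_1+x_2,\,x_3)$. Its STG consists of two $4$-cycles. The output $x_1x_2+x_3$ reads $0001$ on one and $1110$ on the other, so $\omega_2(F)=1$. An affine output satisfies $y(t+2)=y(t)+c$, where $c$ is its coefficient of $x_2$. It therefore produces at most four sequences, and $\omega_1(F)>1$.

The following criterion is an exact form of the sufficient conditions in Theorem 8 of Bi et al. (2023).

**Lemma 1.** *The output map $h$ makes $F$ observable iff*

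- *(O1) $h(a)\ne h(b)$ whenever $a\neq b$ and $F(a)=F(b)$, and*
- *(O2) no two distinct periodic states of equal period are indistinguishable.*

*Moreover, if $\omega(F)\le\kappa$, then each state has at most $2^\kappa$ in-neighbors, and at most $2^{\kappa l}$ states have period $l$.*

*Proof.* Both conditions are clearly necessary. Conversely, let $x\ne x'$ be indistinguishable. If their trajectories merge, the last distinct pair violates (O1). Otherwise, after moving forward, we may assume that both are periodic, with periods $l\ge l'$. If $l=l'$, they violate (O2). If $l>l'$, then $x$ and $F^{l'}x$ are distinct and both are indistinguishable from $x'$, so they violate (O2).

The in-degree bound follows from (O1). In an observable BN, a state of period $l$ is determined among such states by its first $l$ outputs, which gives the last bound. ∎

### 2.2 Polynomials on subsets of the state space

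For $S\subseteq\mathbb F_2^n$, let $H_r(S)$ be the dimension of the space of restrictions to $S$ of functions in $\mathcal X_r^*$. The next lemma collects standard facts. For (ii), see Wei (1991) and Keevash and Sudakov (2005). For (iii), see Nie and Wang (2015).

**Lemma 2.** *Let $j,r\ge0$ be integers.*

- *(i) If $|S|<2^{r+1}$, then every function on $S$ extends to a member of $\mathcal X_r^*$.*
- *(ii) If $|S|\ge2^j$, then $H_r(S)\ge B(j,r)$.*
- *(iii) $H_r(S)\ge|S|\,B(n,r)/2^n$.*
- *(iv) If $r\ge1$ and $|S|>2^j+H_{r-1}(S)$, then $H_r(S)-H_{r-1}(S)>\binom jr$.*

*Proof.* Take the standard monomials of the vanishing ideal of $S$ for a degree-compatible monomial order. They are squarefree and form a down-closed family of $|S|$ subsets of $\{1,\dots,n\}$. If $f_i$ of them have size $i$, then $H_r(S)=\sum_{i\le r}f_i$.

A member of size $r+1$ has $2^{r+1}$ subsets, which gives (i). Down-closed families satisfy $|\mathcal A\cap\mathcal B|\ge|\mathcal A||\mathcal B|/2^n$ (Kleitman, 1966), which gives (iii).

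By the Kruskal–Katona theorem (Kruskal, 1963; Katona, 1968), if $f_i\le\binom ji$ for some $i\ge1$, then $f_{i'}\le\binom j{i'}$ for all $i'\ge i$. Taking $i=r$ gives (iv). For (ii), either $f_i\ge\binom ji$ for all $i\le r$, or the same theorem gives $\sum_{i>r}f_i\le2^j-B(j,r)$. In both cases $H_r(S)\ge B(j,r)$. ∎

**Lemma 3** (Warning, 1935). *If polynomials in $n$ variables over $\mathbb F_2$ have a common zero and their degrees sum to at most $D<n$, then they have at least $2^{n-D}$ common zeros.*

## 3 Low-degree outputs for reversible BNs

Throughout this section, $1\le\kappa\le n$, $d\ge1$, and
$$R_j=B(j,d-1),\qquad k=\min\{j:\kappa2^j>n\}.$$
Thus $1\le k\le n$ and $\kappa2^k\le2n$. A *random output map* is a uniformly chosen element of $(\mathcal X_d^*)^q$.

### 3.1 Ranks of pair systems

A *pair system* of size $m$ is a list of pairs of states $(a_t,b_t)$, $0\le t<m$, in which $a_t\ne b_t$, the $a_t$ are distinct, and the $b_t$ are distinct. Its *rank* is the rank of the linear map
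$$\mathcal X_d^*\to\mathbb F_2^m,\qquad g\mapsto\big(g(a_t)+g(b_t)\big)_t.$$
For $m\ge1$, the rank is at least $1$.

Two distinct states $x,x'$ of equal period $l\ge m$ give the pair system $(F^tx,F^tx')_{t<m}$. If its rank is $r$, a random output map leaves $x,x'$ indistinguishable with probability at most $2^{-qr}$.

**Lemma 4.** *Consider a pair system of size $m$, and let $j\ge0$.*

- *(i) If $m\ge2^{j+2}$, its rank is at least $R_j$.*
- *(ii) If $m\ge2^{j+6}$ and no vector equals $a_t+b_t$ for more than $m/2$ indices $t$, its rank is at least $2R_j$.*

*Proof.* Say that an affine function $\varphi$ *cuts* a pair if it takes different values at the two ends. Suppose that $\varphi$ cuts at least $2^{j+1}$ pairs. Each state belongs to at most two pairs, so the ends of cut pairs at which $\varphi=1$ form a set of size at least $2^j$. On a cut pair, $(\varphi g)(a_t)+(\varphi g)(b_t)$ is the value of $g$ at that end. By Lemma 2(ii),
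$$\text{the space }\varphi\,\mathcal X^*_{d-1}\text{ has rank at least }R_j\text{ on the cut pairs.}\tag{1}$$
A random linear function cuts $m/2$ pairs on average. This proves (i).

For (ii), let $p_v\le1/2$ be the fraction of pairs with difference $v$. The values of a random linear function at distinct nonzero vectors are uniform and pairwise independent. Hence the fraction of cut pairs has mean $1/2$ and variance $\frac14\sum_vp_v^2\le\frac18<(\frac38)^2$. Some $\varphi$ therefore cuts at least $m/8$ pairs and leaves at least $m/8$ uncut.

Replacing $\varphi$ by $\varphi+1$ if necessary, we may assume that it vanishes at both ends of at least $m/16$ pairs. By (i), these pairs have rank at least $R_j$. The space $\varphi\,\mathcal X^*_{d-1}$ vanishes on them, so by (1) it contributes a further $R_j$. ∎

**Lemma 5.** *Let $F$ be a BN, not necessarily reversible, with $\omega(F)\le\kappa$. Then (O2) can be satisfied by $q=\lceil32\kappa2^k/R_k\rceil$ outputs of degree at most $d$.*

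*Proof.* Put $\beta=R_k/2^k\le1$. The ratio $R_j/2^j$ is the probability of at most $d-1$ heads in $j$ fair tosses, so it is nonincreasing in $j$. A pair system of size $1\le m\le2^k$ therefore has rank at least $m\beta/8$. For $m\ge4$ this follows from Lemma 4(i) with $j=\lfloor\log m\rfloor-2$, and for $m<4$ it is trivial.

Thus a random output map leaves two given states of period $l$ indistinguishable with probability at most $2^{-4\kappa\min(l,2^k)}$. By Lemma 1, (O2) fails with probability at most
$$\sum_{1\le l<2^k}2^{2\kappa l}\,2^{-4\kappa l}+2^{2n}\,2^{-4\kappa2^k}\le\frac13+\frac14<1.\qquad∎$$

### 3.2 Cycles on parallel cubes

Given vectors $w_1,w_2,\dots$ in $\mathbb F_2^n$, write $W_j\tau=\sum_{i\le j}\tau_iw_i$ for $\tau\in\mathbb F_2^j$, and let $V_j$ be the span of $w_1,\dots,w_j$. For $h\in(\mathcal X_d^*)^q$, the *$j$-signature* of a state $a$ is the map $\tau\mapsto h(a+W_j\tau)$. Since $h(a+W_j\tau)=h(W_j\tau)+D_ah(W_j\tau)$, and the second term has degree at most $d-1$ in $\tau$,
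$$\text{there are at most }2^{qR_j}\text{ different }j\text{-signatures.}\tag{2}$$

Fix a cyclic ordering of $\mathbb F_2^k$. If $w_1,\dots,w_k$ are linearly independent, the *cube cycle* based at $a$ visits the states $a+W_k\tau$ in this order. If a BN contains two cube cycles with the same $w_1,\dots,w_k$, and their base points have equal $k$-signatures, then these base points are indistinguishable.

**Lemma 6.** *Suppose that every cycle of a reversible BN $F$ is a cube cycle, except possibly one cycle of length greater than $2^k$. Then $\omega(F)\le\kappa$.*

*Proof.* Put $L=2^k$. The number of words of length $L$ over $\mathbb F_2^\kappa$ with $L$ distinct rotations is $2^{\kappa L}-2^{\kappa L/2}\ge2^{\kappa L-1}\ge2^n$. They form at least $2^n/L$ rotation classes, so each cube cycle can be labelled from its own class. Label the exceptional cycle by a word with exactly one nonzero letter, and apply Lemma 1. ∎

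**Theorem 1.** *For all $d\ge1$ and $1\le\kappa\le n$,*
$$\frac{n-k}{R_k}\le Q_{\rm rev}(n,\kappa,d)\le\frac{66\,n}{R_k}.$$

*Proof.* Condition (O1) is vacuous for a reversible BN. Lemma 5 therefore gives the upper bound $33\kappa2^k/R_k\le66n/R_k$.

For the lower bound, fix independent $w_1,\dots,w_k$ and place a cube cycle on every coset of $V_k$. By Lemma 6, $\omega(F)\le\kappa$. Observability requires $2^{n-k}$ different $k$-signatures, so (2) gives $qR_k\ge n-k$. ∎

### 3.3 The sharp constant for a fixed degree

Let $d\ge2$ be fixed and put $\lambda=\log(n/\kappa)$. All asymptotics in this subsection are for $\lambda\to\infty$. Then $R_k\sim\lambda^{d-1}/(d-1)!$.

Theorem 1 gives the lower bound $(1-o(1))n/R_k$. A union bound over all pairs of states, using only Lemma 4(i), leads to the upper bound $(2+o(1))n/R_k$. Neither is tight.

**Theorem 2.** *For fixed $d\ge2$ and $n/\kappa\to\infty$,*
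$$Q_{\rm rev}(n,\kappa,d)=\Big(\frac32+o(1)\Big)\frac{(d-1)!\,n}{\big(\log(n/\kappa)\big)^{d-1}}.$$

We prove the two inequalities separately.

#### 3.3.1 The upper bound

By Lemma 4(ii), two trajectories whose pair system has small rank contain large parts that are translates of each other. We show that all such pairs can be covered by $2^{3n/2+o(n)}$ unlikely events.

Fix $\varepsilon>0$ and put
$$q=\Big\lceil\Big(\frac32+\varepsilon\Big)\frac n{R_k}\Big\rceil,\qquad m=\Big\lfloor\frac n{\kappa\lambda^d}\Big\rfloor,\qquad j=\lfloor\log m\rfloor-6.$$
Then $q\to\infty$, $\kappa m=o(q)$, $m=o(n)$ and $j\sim\lambda$. In particular, $R_j\sim\binom j{d-1}\sim R_k$.

Let $F$ be reversible with $\omega(F)\le\kappa$, and let $h$ be a random output map. We bound the probability that some distinct states $x,x'$ of equal period $l$ are indistinguishable.

**Case 1.** $l<m$. By Lemma 1, at most $2^{\kappa m}$ states have period less than $m$. The total probability is at most $2^{2\kappa m-q}=o(1)$.

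**Case 2.** $l\ge m$, and $(F^tx,F^tx')_{t<m}$ has rank at least $2R_j$. The total probability is at most $2^{2n-2qR_j}=o(1)$.

**Case 3.** $l\ge m$, and this rank is less than $2R_j$.

By Lemma 4(ii), more than $m/2$ of the pairs have the same difference $v\ne0$. Choose a coordinate in which $v$ equals $1$. Among these pairs, keep those whose first end has the more frequent value in that coordinate. Their first ends form a set $S$ with $|S|>m/4\ge2^{j+4}$, and their second ends form $S+v$. Some affine function $\varphi$ equals $1$ on $S$ and $0$ on $S+v$.

For $g\in\mathcal X^*_{d-1}$, we have $D_v(\varphi g)=g$ on $S$. Hence the linear map
$$\mathcal X_d^*\to\mathcal X_{d-1}^*|_S,\qquad f\mapsto (D_vf)|_S\tag{3}$$
is onto. Its rank is at most the rank of the pair system, so
$$H_{d-2}(S)\le H_{d-1}(S)<2R_j\le2^{j+1}.$$
Lemma 2(iv) now gives $H_{d-1}(S)-H_{d-2}(S)>\binom j{d-1}$.

Let $E(S,v)$ be the event that every component of $D_vh$ agrees on $S$ with a function of degree at most $d-2$. If $x,x'$ are indistinguishable, then $D_vh$ vanishes on $S$, so $E(S,v)$ occurs. Since (3) is onto,
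$$\Pr E(S,v)=2^{-q(H_{d-1}(S)-H_{d-2}(S))}\le2^{-q\binom j{d-1}}.\tag{4}$$

For every vector $z$, the functions $D_vh(\cdot+z)$ and $D_vh$ differ by a function of degree at most $d-2$. Therefore
$$E(S+z,v)=E(S,v).$$

It remains to count the different events. Let $\mathcal S$ be the family of all nonempty subsets of the windows $\{a,Fa,\dots,F^{m-1}a\}$, $a\in\mathbb F_2^n$. Then $|\mathcal S|\le2^{n+m}$, and both $S$ and $S+v$ belong to $\mathcal S$. Divide $\mathcal S$ into classes of translates. At most $m$ vectors carry one given member to another. For a class with $\mu$ members, the number of possible vectors $v$ is thus at most
$$\min(m\mu^2,\,2^n)\le\mu\sqrt{m2^n}.$$
Summing over the classes gives at most $\sqrt m\,2^{3n/2+m}$ different events. By (4), the total probability in Case 3 is at most $2^{-\varepsilon n+o(n)}=o(1)$.

All three estimates are uniform in $F$. By Lemma 1, $\omega_d(F)\le q$ for large $\lambda$. ∎

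#### 3.3.2 The lower bound

We build a BN from many blocks of parallel cubes. Within a block, the birthday paradox produces two cubes on which the outputs agree along a face. The remaining directions are random, and they extend this agreement to the whole cubes with probability roughly $2^{-n/2}$. A block uses roughly $2^{n/2}$ states, so there is just enough room to repeat the experiment until it succeeds.

Fix $0<\varepsilon<1/4$ and put $q=\lfloor(\frac32-2\varepsilon)n/R_k\rfloor$. Note that $qk^{d-2}=o(n)$ and $k=o(n)$. Let $k_0$ be the largest $j$ with $qR_j\le(1-\varepsilon)n$. For large $\lambda$ we have $0\le k_0<k$. Since $R_{j+1}-R_j=B(j,d-2)$,
$$qR_{k_0}=(1-\varepsilon)n-o(n),\qquad q(R_k-R_{k_0})\le\big(\tfrac12-\varepsilon\big)n+o(n).\tag{5}$$
Let $w_1,\dots,w_{k_0}$ be the first $k_0$ unit vectors, and put $s=\lceil2\cdot2^{(1-\varepsilon)n/2}\rceil+1$.

Suppose that a set $U$ of at most $2^{(1-\varepsilon)n}$ states has already been used. Choose one representative of each coset of $V_{k_0}$ that avoids $U$, and let $A_0$ be the set of representatives. For large $\lambda$, we have $|A_0|\ge2^{n-k-1}$.

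A *random block* is obtained as follows. Choose $a_1,\dots,a_s\in A_0$ and $w_{k_0+1},\dots,w_k\in\mathbb F_2^n$, uniformly and independently. If $w_1,\dots,w_k$ are dependent, the block is empty. Otherwise, it consists of the cube cycles based at those $a_i$ for which $a_i+V_k$ meets neither $U$ nor any $a_{i'}+V_k$ with $i'\ne i$. The block *defeats* $h$ if two of its base points have equal $k$-signatures.

**Lemma 7.** *There is $\pi=2^{-(1/2-\varepsilon)n-o(n)}$, independent of $U$ and $h$, such that a random block defeats any given $h\in(\mathcal X_d^*)^q$ with probability at least $\pi$.*

*Proof.* By the birthday bound, $s$ independent samples from any distribution on at most $N$ values are all distinct with probability at most $\exp(-s(s-1)/(2N))$. By (2), two of the $a_i$ therefore have equal $k_0$-signatures with probability at least $1-e^{-2}$. Two of the $a_i$ coincide with probability at most $s^2/|A_0|=o(1)$.

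Hence, with probability at least $1/2$, the $a_i$ are distinct and two of them, say $a$ and $b$, have equal $k_0$-signatures. Fix such a choice and let $A=\{a_1,\dots,a_s\}$. Call $w_1,\dots,w_j$ *good* if

1. they are linearly independent;
2. $a$ and $b$ have equal $j$-signatures;
3. $a+V_j$ avoids $U\cup(A\setminus\{a\})$, and $b+V_j$ avoids $U\cup(A\setminus\{b\})$.

The list $w_1,\dots,w_{k_0}$ is good. Given a good list of length $j<k$, we count the vectors $w$ that extend it to a good list.

The map $g(x)=h(a+x)+h(b+x)$ has degree at most $d-1$. Expand
$$g(w+W_j\tau)=\sum_{I\subseteq\{1,\dots,j\},\ |I|\le d-1}c_I(w)\prod_{i\in I}\tau_i .$$
Each of the $q$ components of $c_I$ has degree at most $d-1-|I|$ in $w$. Condition 2 for the extended list holds iff all $c_I(w)$ vanish. Condition 2 for the present list says that all $c_I(0)$ vanish. In particular, the constants $c_I$ with $|I|=d-1$ are zero.

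The degrees of the remaining equations sum to at most $qD_j=o(n)$, where
$$D_j=\sum_{i=0}^{d-2}(d-1-i)\binom ji=R_{j+1}-R_j+O(k^{d-3}).$$
By Lemma 3, they have at least $2^{n-qD_j}$ solutions.

Conditions 1 and 3 are preserved whenever $w\notin\{a,b\}+(U\cup A)+V_j$. This excludes at most $2^{k+1}(|U|+s)\le2^{(1-\varepsilon)n+o(n)}$ vectors, which is less than half the number of solutions. So a uniform $w$ gives a good extension with probability at least $2^{-qD_j-1}$.

A good list of length $k$ yields a block that defeats $h$. The probability of obtaining one is at least
$$\frac12\prod_{j=k_0}^{k-1}2^{-qD_j-1}=2^{-q(R_k-R_{k_0})-o(n)},$$
and (5) completes the proof. ∎

We now construct the BN. Start with $U=\emptyset$. By Lemma 7 and averaging, some block defeats at least a fraction $\pi$ of the maps $h\in(\mathcal X_d^*)^q$ that are not yet defeated. Add its cycles to the BN and its states to $U$, and repeat.

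There are $2^{qB(n,d)}$ maps, so none remains after $T=\lceil qB(n,d)/\pi\rceil$ rounds. Since $qB(n,d)$ is polynomial in $n$, the number of states used is at most
$$Ts2^k\le2^{(1/2-\varepsilon)n+(1-\varepsilon)n/2+o(n)}\le2^{(1-\varepsilon)n}.$$
Thus the assumption on $U$ holds in every round.

Arrange the unused states in one cycle, whose length exceeds $2^k$. The resulting BN is reversible. It has $\omega(F)\le\kappa$ by Lemma 6, and $\omega_d(F)>q$ because every $h$ is defeated. As $\varepsilon$ is arbitrary, Theorem 2 follows. ∎

**Remark 1.** For $\kappa=1$, the construction of Bi et al. (2023, Theorem 8) makes these BNs observable with three output values. Mark one state of each cycle with the third value, and write distinct binary words on the other states of the cycles. Nevertheless, the BNs built for $d=2$ need $(\frac32-o(1))n/\log n$ quadratic outputs.

**Remark 2.** The assumption $d\ge2$ is needed. For $d=1$, Theorem 1 and the trivial bound give $n-k\le Q_{\rm rev}(n,\kappa,1)\le n$.

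## 4 Low-degree outputs for BNs with transient states

If $\omega(F)=1$, the pairs in (O1) are disjoint by Lemma 1. Each of them must be separated by the output at time $0$, so a long observation does not help.

### 4.1 Separating disjoint pairs

For a finite set $P$, let $Z_\theta$ be the random subset that contains each element independently with probability $\theta$. For a nonempty down-closed family $\mathcal A$ of subsets of $P$, let $\operatorname{dist}(X,\mathcal A)$ be the least number of elements whose deletion puts $X$ in $\mathcal A$. The next lemma is proved by the induction method of Talagrand (1995).

**Lemma 8.** *For $0<\theta<1/2$,*
$$\mathbb E\,2^{\operatorname{dist}(Z_\theta,\mathcal A)}\le\frac1{\Pr(Z_{2\theta}\in\mathcal A)}.$$

*Proof.* We use induction on $|P|$, the case $P=\emptyset$ being trivial. Fix $p\in P$. Let $\mathcal A_0$ and $\mathcal A_1$ consist of the sets $X\subseteq P\setminus\{p\}$ with $X\in\mathcal A$ and $X\cup\{p\}\in\mathcal A$, respectively. Their probabilities at rate $2\theta$ are $\alpha>0$ and $z\alpha$, where $0\le z\le1$. Hence
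$$\Pr(Z_{2\theta}\in\mathcal A)=\alpha\big(1-2\theta(1-z)\big).$$

Given $p\notin Z_\theta$, the expectation is at most $1/\alpha$ by induction. Given $p\in Z_\theta$, it is at most $2/\alpha$, by deleting $p$. If $z>0$, it is also at most $1/(z\alpha)$, by keeping $p$. Since $\min(2,1/z)\le3-2z$ on $[0,1]$,
$$\mathbb E\,2^{\operatorname{dist}(Z_\theta,\mathcal A)}\le\frac{1+2\theta(1-z)}\alpha\le\frac1{\alpha(1-2\theta(1-z))}.\qquad∎$$

From now on, put $u=\lceil\log(n+3)\rceil$.

**Lemma 9.** *Let $P$ be a set of disjoint pairs of states, let $r\ge0$, and put $c=2^n/B(n,r)$. There is an output map with at most $\lceil\log c\rceil+6$ components, each of degree at most $r+u$, that takes different values at the two ends of every pair in $P$.*

The plan is to show that the pairs missed by random outputs impose independent linear conditions, so that one more output separates all of them. Independence of evaluations at random points was studied by Abbe, Shpilka and Wigderson (2015) and by Bhandari, Harsha, Saptharishi and Srinivasan (2022). Here the pairing is arbitrary, and different pairs are not missed independently. Step 1 uses an ordering argument from matroid contention resolution (Chekuri, Vondrák & Zenklusen, 2014). Step 3 follows the idea of Samorodnitsky (2020) that recovery from random erasures bounds the weight distribution of a code.

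*Proof.* For $p=\{a,b\}\in P$, define the linear functional $\Delta_p(g)=g(a)+g(b)$ on $\mathcal X^*_{r+u}$. Call $X\subseteq P$ *independent* if its functionals are linearly independent. Put $\rho=1/(4c)$.

*Step 1: ordering the pairs.* For $X\subseteq P$, let $\operatorname{cl}X$ be the common zero set of all functions in $\mathcal X_r^*$ that vanish at all ends of pairs in $X$. Then $H_r(\operatorname{cl}X)\le2|X|$, so Lemma 2(iii) gives $|\operatorname{cl}X|\le2c|X|$.

Designate one end $a_p$ of each pair $p$. For every nonempty $P'\subseteq P$,
$$\sum_{p\in P'}\Pr\big(a_p\in\operatorname{cl}(Z_\rho\cap P')\big)\le2c\rho|P'|=|P'|/2.$$
Some term is therefore at most $1/2$. Place that pair last and repeat with the remaining pairs. This orders $P$ as $p_1,p_2,\dots$ so that each down-closed family
$$\mathcal A_i=\big\{X\subseteq P: a_{p_i}\notin\operatorname{cl}(X\cap\{p_1,\dots,p_{i-1}\})\big\}$$
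satisfies $\Pr(Z_\rho\in\mathcal A_i)\ge1/2$.

*Step 2: a random set of pairs is independent.* By Lemma 8 and Markov's inequality,
$$\Pr\big(\operatorname{dist}(Z_{\rho/2},\mathcal A_i)\ge n+2\big)\le2^{-n-1}.$$
Since $|P|\le2^{n-1}$, all these distances are at most $n+1$ with probability at least $3/4$. Suppose that this occurs, and let $p_i\in Z_{\rho/2}$.

Some $g\in\mathcal X_r^*$ equals $1$ at $a_{p_i}$ and vanishes at the ends of all but at most $n+1$ of the earlier pairs in $Z_{\rho/2}$. These exceptional pairs and $p_i$ have at most $2n+4<2^{u+1}$ ends. By Lemma 2(i), some $g'\in\mathcal X_u^*$ equals $1$ at $a_{p_i}$ and $0$ at the others of these ends. Then $\Delta_{p_i}(gg')=1$, while $\Delta_p(gg')=0$ for every earlier $p\in Z_{\rho/2}$.

Thus $Z_{\rho/2}$ is independent with probability at least $3/4$.

*Step 3: counting dependencies.* Call a nonempty set $C\subseteq P$ a *dependency* if $\sum_{p\in C}\Delta_p=0$. Let $\mathcal I$ be the family of independent sets. The distance from $X$ to $\mathcal I$ is $|X|$ minus the rank of its functionals. Hence $X$ contains exactly $2^{\operatorname{dist}(X,\mathcal I)}-1$ dependencies. Lemma 8 and Step 2 give
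$$\sum_{C\text{ a dependency}}(\rho/4)^{|C|}=\mathbb E\,2^{\operatorname{dist}(Z_{\rho/4},\mathcal I)}-1\le\frac13.\tag{6}$$
Moreover, every dependency has $|C|\ge2^u>n$. Otherwise, Lemma 2(i) would give a function equal to $1$ at exactly one of its ends.

*Step 4: choosing the outputs.* Put $q=\lceil\log c\rceil+5$. If $q\ge n$, the $n$ coordinates suffice, so assume that $q<n$. Choose $h\in(\mathcal X_{r+u}^*)^q$ uniformly, and let $Y$ be the set of pairs that $h$ does not separate.

A minimal dependency $C$ has rank $|C|-1$. Since $|C|>q$,
$$\Pr(C\subseteq Y)=2^{-q(|C|-1)}\le\big(2^{1-q}\big)^{|C|}\le(\rho/4)^{|C|}.$$
By (6), $Y$ is independent for some $h$. The linear system $\Delta_p(g)=1$, $p\in Y$, then has a solution $g\in\mathcal X^*_{r+u}$. The output map $(h,g)$ separates every pair. ∎

### 4.2 The number of outputs

**Theorem 3.** *Let $1\le d\le n$.*

- *(i) If $q\ge1$ and $q2^qB(n,d)\le2^{n-3}$, then $Q(n,d)>q$. This is witnessed by a BN whose STG is connected and contains a loop.*
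- *(ii) If $d>u$, then $Q(n,d)\le n-\log B(n,d-u)+39$.*

*Consequently, uniformly in $d$,*
$$Q(n,d)=n-\log B(n,d)+O(\log^2n).$$
*For fixed $0<\delta\le1/2$, with $\operatorname{Ent}$ denoting the binary entropy,*
$$Q(n,\lfloor\delta n\rfloor)=\big(1-\operatorname{Ent}(\delta)\big)n+O(\log n).$$

*Proof.* (i) List the states in a uniformly random order $s_0,\dots,s_{2^n-1}$, and put $F(s_i)=s_{\lfloor i/2\rfloor}$. The STG is connected and has a loop at $s_0$. The single output $s_i\mapsto i\bmod2$ reads off the binary digits of $i$, so $\omega(F)=1$.

Fix $h\in(\mathcal X^*_d)^q$. Condition (O1) requires $h(s_{2i})\ne h(s_{2i+1})$ for every $i$. Expose these pairs in order. For $i<2^{n-2}$, the number $N$ of unexposed states satisfies $N>2^{n-1}\ge2^{q+1}$. By the Cauchy–Schwarz inequality, the next two states have equal outputs with conditional probability at least
$$\frac{N^2/2^q-N}{N(N-1)}\ge2^{-q-1}.$$
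Hence $h$ satisfies (O1) with probability at most $\exp(-2^{n-q-3})$. The number of maps $h$ is $2^{qB(n,d)}<\exp(2^{n-q-3})$. For some ordering, none of them satisfies (O1).

(ii) Let $\omega(F)=1$. Lemma 9 with $r=d-u$ satisfies (O1) using at most $n-\log B(n,d-u)+7$ outputs. For $\kappa=1$ we have $k\le u\le d-1$, so $R_k=2^k$. Lemma 5 then satisfies (O2) using $32$ further outputs, and Lemma 1 applies.

For the consequences, (i) gives $Q(n,d)\ge n-\log B(n,d)-\log n-3$. Since $B(n,r+1)\le(n+1)B(n,r)$, the bound in (ii) exceeds this by $O(\log^2n)$. If $d\le u$, the same is true of the trivial bound $n$. Finally, for $d=\lfloor\delta n\rfloor$, both $\log B(n,d)$ and $\log B(n,d-u)$ equal $\operatorname{Ent}(\delta)n+O(\log n)$. ∎

**Remark 3.** The single output in the proof of (i) satisfies all the conditions of Theorem 8 of Bi et al. (2023). Thus there are BNs for which their construction needs one output, while any observable choice of outputs of degree $o(n)$ has $(1-o(1))n$ members.

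**Corollary 1.** *Let $d=d(n)$, with $1\le d\le n$, and let $n\to\infty$.*

- *(i) $Q_{\rm rev}(n,1,d)$ is bounded iff $d\ge\frac12\log n-O(\sqrt{\log n})$.*
- *(ii) $Q(n,d)$ is bounded iff $d\ge\frac n2-O(\sqrt n)$.*

*Proof.* By the central limit theorem, $B(m,r)/2^m$ stays bounded away from $0$ iff $r\ge m/2-O(\sqrt m)$. For (i), apply this to Theorem 1, where $n<2^k\le2n$. For (ii), apply it to both parts of Theorem 3, noting that $u=o(\sqrt n)$. ∎

## 5 Conclusions

We have determined how far observable output functions can be simplified, in the worst case, when simplicity is measured by algebraic degree. For reversible BNs that one output makes observable, a fixed degree $d\ge2$ costs $(\frac32+o(1))(d-1)!\,n/(\log n)^{d-1}$ outputs, and degree about $\frac12\log n$ allows boundedly many. With transient states, degree $\delta n$ costs $(1-\operatorname{Ent}(\delta))n+O(\log n)$ outputs for $0<\delta\le1/2$. The corresponding questions for BNs whose update functions are themselves sparse or of low degree are not settled here.
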